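\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vcc}{v^{\mathrm{cc}}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\let\epsilon\varepsilon

\title{Optimal Rates for the Ergodic Approach to Robust Optimization and Infinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'erez-Aros proved that a robust optimization problem is the almost sure epigraphical limit of the sub-problems obtained by imposing its constraints along an orbit of an ergodic transformation. We extend this theorem to regularized constraints, and we determine the best rate of convergence that the method can reach.

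Our main result is the following. Suppose that for each $n$ some $n$ scenarios with the given law, dependent in any way, give an error below $\epsilon_n$ with probability at least $1/2$. Then a single ergodic transformation, of any prescribed isomorphism type, gives an error below $\epsilon_n$ after $\psi(n)$ steps, almost surely and for all large $n$. For nondecreasing $\psi$, this holds for all problems if and only if $\sum_n 1/\psi(n)<\infty$. For convex problems in $d\ge2$ variables, $O(n\log d)$ steps suffice, and the factor $\log d$ is necessary. We also show that independent sampling is slower, and we construct one transformation that serves all Lipschitz infinite programs on a given index space.

\medskip
\noindent\textbf{Keywords} Robust optimization, scenario approach, epi-convergence, ergodic transformations, rates of convergence.

\noindent\textbf{MSC} 90C15, 90C26, 90C34, 37A05.
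\end{abstract}

\section{Introduction}

A robust optimization problem asks for the cheapest decision that is feasible in almost every scenario:
\begin{equation}\label{R}\tag{$\mathcal R$}
\min g(x)\quad\text{s.t.}\quad x\in M(\xi)\ \text{ for $\PP$-almost every }\xi\in\Xi .
\end{equation}
Here $g$ is a lower semicontinuous function on a Polish space $X$, and $M$ is a closed-valued measurable multifunction on a probability space $(\Xi,\mathcal A,\PP)$. In computations one keeps finitely many scenarios. The \emph{scenario approach} draws them independently. The \emph{ergodic approach} takes them along an orbit of an ergodic measure preserving transformation $T$, and solves
\begin{equation}\label{En}\tag{$\mathcal E_n$}
\min g(x)\quad\text{s.t.}\quad x\in E_n(\xi):=\bigcap_{k=1}^n M(T^k\xi).
\end{equation}

P\'erez-Aros \cite[Theorem 3.1]{PA} proved that \eqref{En} epi-converges to \eqref{R} almost surely, also when $g$ is replaced by functions $g_n$ that converge continuously to it. Hess, Seri and Choirat \cite{HSC} had obtained closely related approximation results for asymptotically mean stationary transformations; see also \cite{SC,Ramponi}. For independent scenarios there is a quantitative theory, which bounds the violation probability \cite{CG,Calafiore} and the optimal value \cite{KT,MSL,WJ}. Lauer \cite{Lauer} gives risk bounds for dependent scenarios. Two questions are left open in \cite[Section 6]{PA}. May the constraints be regularized along with the objective? How does the rate of convergence depend on the choice of $T$?

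The purpose of this paper is to address both. Theorem \ref{consistency} answers the first question and contains \cite[Theorem 3.1]{PA}. Our main result, Theorem \ref{main}, concerns the second. Every point of an orbit has law $\PP$, so $n$ steps of an orbit cannot do better than the best coupling of $n$ copies of $\PP$. That coupling may be redesigned for each $n$, and we allow it to fail half of the time. We show that one ergodic transformation matches all these couplings at once, almost surely, and we find the number of steps that it needs.
\begin{itemize}
\item For general problems, $\psi(n)$ steps suffice precisely when $\sum_n1/\psi(n)<\infty$. Thus $n(\log n)^{1+\delta}$ steps are always enough, and $n\log n$ steps are not.
\item For convex problems in $\R^d$, a constant multiple of $n$ is enough. The best constant has order $\log d$.
\end{itemize}
The error may be measured on optimal values, on a set that localizes the minimizers, or, in the general statement, on epigraphs. The transformation may be taken isomorphic to any given ergodic automorphism. Under a mild condition, the same isomorphism class also contains arbitrarily slow transformations (Proposition \ref{slow}). Hence entropy, mixing and spectrum do not determine the rate.

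The key step is to view the choice of $T$ as a scheduling problem. Each level of accuracy is certified by certain finite sets of scenarios. An orbit must show a certificate of each level at regular intervals, and all the certificates must be paid for out of the measure $\PP$. The allocation of time slots adapts the dyadic argument of pinwheel scheduling \cite{Pinwheel}. Writing patterns along Rokhlin towers is a classical device, used in \cite{Krengel,KL} to produce slow ergodic averages and prescribed hitting time laws. The replacement of one coupling by the iterates of a map appears in multi-marginal transport \cite{CDM}, and a logarithmic price for serving all scales is familiar from restart strategies \cite{LSZ}. To our knowledge, the comparison with all couplings and its two sharp thresholds are new.

As an application, we show that a suitable transformation gains an unbounded factor over independent sampling on convex problems with a power rate, and can gain an arbitrary amount on nonconvex ones. The transformations of Theorem \ref{main} depend on the problem. This cannot be avoided (Remark \ref{dependence}), and the theorem describes the limits of the method without giving an algorithm. For Lipschitz infinite programs, however, we construct a transformation that depends only on the index space and its measure.

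Section \ref{prelim} fixes the notation and proves the scheduling result. Section \ref{mainsec} contains the theorems on consistency and rates. Section \ref{apps} treats the scenario approach and infinite programming. Section \ref{examples} gives the two examples that prove sharpness, and Section \ref{conclusion} concludes.

\section{Notation and Preliminaries}\label{prelim}

Throughout, $X$ is a Polish space with a fixed compatible metric, $(\Xi,\mathcal A,\PP)$ is a complete probability space, and $g:X\to\R\cup\{+\infty\}$ is lower semicontinuous (lsc). Multifunctions have closed values and are measurable. For $M$ this means that
\[
A(U):=\{\xi: M(\xi)\cap U=\emptyset\}\in\mathcal A\quad\text{for every open }U\subseteq X .
\]
Fix a countable base $\mathcal U$ of $X$ that contains $\emptyset$ and is closed under finite unions. The set $\{\xi:x\notin M(\xi)\}$ is the union of the sets $A(U)$ with $x\in U\in\mathcal U$. Its probability $V(x)$ is the \emph{violation probability} of $x$. By Fatou's lemma, $V$ is lsc. We put
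\[
M_{as}:=\{x:V(x)=0\},\qquad f:=g+\delta_{M_{as}},\qquad v:=\inf f,
\]
where $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

Limits of sets are taken in the sense of Painlev\'e--Kuratowski. Functions $f_n$ \emph{epi-converge} to $f$ if $\liminf f_n(x_n)\ge f(x)$ whenever $x_n\to x$, and $\epi f\subseteq\liminf\epi f_n$; see \cite{RW}.

\begin{definition}
A tuple $(\xi_1,\dots,\xi_m)$ \emph{excludes} a compact set $K\subseteq X$ if $K\cap\bigcap_iM(\xi_i)=\emptyset$. The set $K$ has \emph{Helly number at most} $h\in\N$ if every tuple that excludes $K$ has a subtuple of length at most $h$ that excludes $K$.
\end{definition}

If $K$ and all the sets $M(\xi)$ are convex subsets of $\R^d$, Helly's theorem allows $h=d+1$.

We call $(\Xi,\mathcal A,\PP)$ \emph{standard atomless} if it is isomorphic, modulo null sets, to $[0,1]$ with Lebesgue measure. An \emph{automorphism} is an invertible measure preserving transformation. A \emph{copy} of an automorphism $S$ is a map $\Phi S\Phi^{-1}$, where $\Phi$ is an automorphism. Copies of ergodic automorphisms are ergodic. We use two classical facts about standard atomless spaces \cite{Petersen,Walters}.
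\begin{enumerate}[label=(F\arabic*)]
\item Two countable measurable partitions with the same masses are mapped onto each other, modulo null sets, by an automorphism.
\item (Rokhlin's lemma.) If $S$ is an ergodic automorphism, $m\in\N$ and $0<b<1$, there is a set $B$ such that $B,SB,\dots,S^{m-1}B$ are disjoint and their union, a \emph{tower of height} $m$, has measure $b$.
\end{enumerate}
The \emph{intensity} of a probability measure on $\Xi^m$ is the sum of its $m$ marginals.

We now prove two lemmas and a proposition. The second lemma is a countable form of the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}, proved by the method of Lindenstrauss \cite{Lindenstrauss}.

\begin{lemma}\label{rect}
The set of $m$-tuples that exclude a compact set $K$ is the union of the countably many rectangles $A(U_1)\times\dots\times A(U_m)$ with $U_i\in\mathcal U$ and $K\subseteq\bigcup_iU_i$.
\end{lemma}

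\begin{proof}
Every tuple in such a rectangle excludes $K$. Conversely, if $(\xi_1,\dots,\xi_m)$ excludes $K$, the members of $\mathcal U$ that miss some $M(\xi_i)$ cover $K$. Take a finite subcover, and let $U_i$ be the union of its members that miss $M(\xi_i)$.
\end{proof}

\begin{lemma}\label{purify}
Let $\PP$ be atomless, and let $\phi_1,\phi_2,\ldots\ge0$ be measurable with $\sum_k\phi_k\le1$. There are disjoint measurable sets $B_k\subseteq\{\phi_k>0\}$ with $\PP(B_k)=\int\phi_k\,d\PP$.
\end{lemma}

\begin{proof}
Consider the sequences $(u_k)_{k\ge1}$ in $L^\infty$ with $0\le u_k\le\one_{\{\phi_k>0\}}$, $\sum_k u_k\le1$ and $\int u_k=\int\phi_k$. They form a nonempty convex set, compact for the product of the weak$^*$ topologies. Take an extreme point and put $u_0=1-\sum_{k\ge1}u_k$. If some $u_k$ is not $\{0,1\}$-valued, then two of the functions $u_0,u_1,\dots$ exceed some $\delta>0$ on a common set of positive measure. Split that set into parts $E,E'$ of equal measure. Adding $\pm\delta(\one_E-\one_{E'})$ to one of the two functions and subtracting it from the other preserves all the constraints. This contradicts extremality. So $u_k=\one_{B_k}$ for suitable sets $B_k$.
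\end{proof}

\begin{proposition}\label{schedule}
Let $S$ be an ergodic automorphism of a standard atomless space $(\Xi,\mathcal A,\PP)$. For $j$ in a countable set, let $\mathcal C_j\subseteq\Xi^{w_j}$, $w_j\ge1$, be a countable union of measurable rectangles. Let $\gamma_j$ be a probability measure carried by $\mathcal C_j$, with intensity $\nu_j$. Suppose that the numbers $t_j>0$ satisfy
\begin{equation}\label{load}
\sum_j\frac{\nu_j}{t_j}\le\PP .
\end{equation}
Then there is a copy $T$ of $S$ such that, for almost every $\xi$, every $j$ and every $n\ge16t_j$, the set $\{T\xi,\dots,T^n\xi\}$ contains all the entries of some tuple in $\mathcal C_j$.
\end{proposition}

\begin{proof}
We ignore null sets.

\emph{Step 1: nested blocks.} Call a measurable set $F$ \emph{$m$-separated} if $F\cap S^iF=\emptyset$ for $0<i<m$. Every set of positive measure has an $m$-separated subset of positive measure: intersect it with a suitable level of a tower of height $m$ and measure close to $1$. Put $F_0=\Xi$. By exhaustion, choose a $2^k$-separated set $F_k\subseteq F_{k-1}$ that is maximal modulo null sets. Maximality gives $F_{k-1}\subseteq\bigcup_{|i|<2^k}S^iF_k$. By induction, every point is within $\sum_{i=1}^k(2^i-1)\le2^{k+1}-2$ steps of $F_k$. So the gaps between successive visits of an orbit to $F_k$ lie in $[2^k,2^{k+2})$.

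A \emph{$k$-block} is an orbit segment that starts at a visit to $F_k$ and stops just before the next one. Any $2^{k+3}$ consecutive points of an orbit contain a whole $k$-block. For $i\le k$, a $k$-block of length $\ell$ is a disjoint union of at most $\ell2^{-i}$ $i$-blocks.

\emph{Step 2: reserving times.} Taking total masses in \eqref{load} gives $\sum_jw_j/t_j\le1$. Choose integers $k_j\ge0$ with $t_j\le2^{k_j}<2t_j$. Then $\sum_jw_j2^{-k_j}\le1$, and we may number the indices so that $k_1\le k_2\le\cdots$. For $j=1,2,\dots$ in turn, reserve for $j$ the first $w_j$ unreserved points of each $k_j$-block. There is room, because in a $k_j$-block of length $\ell$ the indices $i\le j$ ask for at most $\sum_{i\le j}w_i\ell2^{-k_i}\le\ell$ points in total.

For $\omega\in F_{k_j}$ and $i\le w_j$, let $\sigma_{j,i}(\omega)$ be the $i$th point reserved for $j$ in the block that starts at $\omega$. Each $\sigma_{j,i}$ is injective, and it agrees with a power of $S$ on each of finitely many measurable pieces. Hence it preserves measure. The images of these maps are pairwise disjoint.

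\emph{Step 3: assigning scenarios.} Write $\gamma_j=\sum_r\gamma_{j,r}$, where $\gamma_{j,r}$ is carried by a rectangle $\prod_iA_{j,r,i}\subseteq\mathcal C_j$. Split $F_{k_j}$ into sets $F_{j,r}$ of measure $\PP(F_{k_j})\gamma_{j,r}(\Xi^{w_j})$. Let $\phi_{j,r,i}$ be $\PP(F_{k_j})$ times the density of the $i$th marginal of $\gamma_{j,r}$. Since $\PP(F_{k_j})\le2^{-k_j}\le1/t_j$, condition \eqref{load} gives $\sum\phi_{j,r,i}\le1$. Lemma \ref{purify} yields pairwise disjoint sets $B_{j,r,i}\subseteq A_{j,r,i}$ of measure $\PP(F_{j,r})$. By (F1), some automorphism $\Phi$ maps each $\sigma_{j,i}(F_{j,r})$ onto $B_{j,r,i}$.

Put $T=\Phi S\Phi^{-1}$. The image under $\Phi$ of a $k_j$-block that starts in $F_{j,r}$ contains a point of $A_{j,r,i}$ for every $i$. Since $2^{k_j+3}\le16t_j$, Step 1 finishes the proof.
\end{proof}

\section{Consistency and Rates of the Approach to Robust Optimization Problems}\label{mainsec}

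We first let both the objective and the constraints vary. Given functions $g_n:X\to\R\cup\{+\infty\}$ and multifunctions $M_n$, put
\[
f_n(\xi,x):=g_n(x)+\sum_{k=1}^n\delta_{M_n(T^k\xi)}(x).
\]

\begin{theorem}\label{consistency}
Let $T$ be an ergodic measure preserving transformation. Assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item $\limsup_nM_n(\xi)\subseteq M(\xi)$ almost surely, and $\liminf g_n(x_n)\ge g(x)$ whenever $x_n\to x\in M_{as}$.
\item For each $(x,t)$ in a dense subset of $\epi f$ there are points $x_n\to x$ with $\limsup g_n(x_n)\le t$ and
\[
\sum_{k=1}^\infty\PP\{\xi:\ x_n\notin M_n(\xi)\text{ for some }n\ge k\}<\infty .
\]
\end{enumerate}
Then, almost surely, $f_n(\xi,\cdot)$ epi-converges to $f$. Consequently $\limsup_n\inf f_n(\xi,\cdot)\le v$. If $v$ and $\eta:=\limsup\eta_n$ are finite, every cluster point of $\eta_n$-minimizers of $f_n(\xi,\cdot)$ is an $\eta$-minimizer of $f$.
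\end{theorem}

\begin{proof}
Almost every orbit $(T^k\xi)_{k\ge1}$ visits every set $A(U)$, $U\in\mathcal U$, of positive measure, and satisfies the inclusion in (H1) at each of its points. Fix such an orbit and let $x_n\to x$. If $x\in M_{as}$, then (H1) gives $\liminf f_n(\xi,x_n)\ge f(x)$. Otherwise $\PP(A(U))>0$ for some $U\in\mathcal U$ containing $x$, so $x\notin M(T^k\xi)$ for some $k$. Then $x_n\notin M_n(T^k\xi)$ for large $n$, and $f_n(\xi,x_n)=+\infty$.

Next take a countable dense subset of the set in (H2). For a point $(x,t)$ in it, let $R_k$ be the event in the $k$th term of the series. These events decrease to a null set. By the Borel--Cantelli lemma, almost surely $T^k\xi\notin R_k$ for all $k$ beyond some $k_0$. Almost surely, the finitely many points $T^k\xi$ with $k\le k_0$ also lie outside some $R_m$. Thus $f_n(\xi,x_n)=g_n(x_n)$ for $n\ge m$, and $(x,t)\in\liminf\epi f_n(\xi,\cdot)$. This inner limit is closed, so it almost surely contains $\epi f$.

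The last inclusion gives $\limsup_n\inf f_n(\xi,\cdot)\le v$. Combined with the first paragraph, it gives $f(x)\le v+\eta$ at the cluster points.
\end{proof}

The case $M_n=M$, with $g_n$ converging continuously and $x_n=x$, is \cite[Theorem 3.1]{PA}. The two regularizations proposed in \cite[Section 6]{PA} are covered without a constraint qualification.

\begin{corollary}\label{regular}
Let $X=\R^d$ and $M(\xi)=\{x:\varphi(\xi,x)\le0\}$, where $\varphi$ is a normal integrand. Let $g_n\to g$ both pointwise and epigraphically, and let $\lambda_n\downarrow0$. The conclusion of Theorem \ref{consistency} holds in each of the following cases.
\begin{enumerate}[label=\alph*)]
\item Each $\varphi(\xi,\cdot)$ is proper and bounded below, $\varphi_n(\xi,\cdot)$ is its Moreau envelope with parameter $\lambda_n$, and $M_n(\xi)=\{x:\varphi_n(\xi,x)\le0\}$.
\item Each $\varphi(\xi,\cdot)$ is Lipschitz with a measurable constant $L(\xi)$, $\varphi_n(\xi,\cdot)$ is its convolution with a probability density supported in $\{\|z\|\le\lambda_n\}$, and $M_n(\xi)=\{x:\varphi_n(\xi,x)\le\tau_n\}$. Here $0<\tau_n\to0$, the ratio $\tau_n/\lambda_n$ is nondecreasing, and $\sum_n\PP(L>\tau_n/\lambda_n)<\infty$.
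\end{enumerate}
\end{corollary}

\begin{proof}
The $M_n$ are measurable by \cite[Chapter 14]{RW}. In a), the continuous functions $\varphi_n(\xi,\cdot)$ increase to $\varphi(\xi,\cdot)$ \cite[Theorem 1.25]{RW}, so the closed sets $M_n(\xi)$ decrease to $M(\xi)$. In b), we have $|\varphi_n-\varphi|\le L\lambda_n$. This gives the inclusion in (H1), and it shows that $M(\xi)\subseteq M_n(\xi)$ for all $n\ge k$ when $L(\xi)\le\tau_k/\lambda_k$. In both cases (H2) holds with $x_n=x$.
\end{proof}

\begin{remark}
The series in (H2) is needed. In b), take $d=1$, $g_n=g=0$, $\varphi(\xi,x)=L(\xi)|x|$ with $L>0$, and the uniform density on $[-\lambda_n,\lambda_n]$. Then $\min_x\varphi_n(\xi,x)=\varphi_n(\xi,0)=L(\xi)\lambda_n/2$. For $x_n=0$ the series in (H2) is $\sum_n\PP(L>2\tau_n/\lambda_n)$. If it diverges and the scenarios are independent, then almost surely infinitely many sub-problems are infeasible.
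\end{remark}

We turn to rates for \eqref{En}. From now on the probability space is standard atomless, \eqref{R} has a feasible point of finite cost, and $g$ has compact sublevel sets. We write $v_n$ for the optimal value of the sub-problem with $n$ scenarios. Almost surely $v_n\le v$.

\begin{definition}
A \emph{gauge} is a function $D:X\to[0,\infty)$ that vanishes on $M_{as}$ and for which $\{D\ge\epsilon\}$ is compact for every $\epsilon>0$. The \emph{error} of a tuple is
\[
e(\xi_1,\dots,\xi_n):=\sup\Big\{D(x):x\in\bigcap_{k=1}^nM(\xi_k)\Big\},\qquad \sup\emptyset:=0 .
\]
For a transformation $T$ we write $e_n(\xi):=e(T\xi,\dots,T^n\xi)$.
\end{definition}

By compactness, a tuple has error below $\epsilon$ if and only if it excludes $\{D\ge\epsilon\}$. In particular, $e$ is measurable by Lemma \ref{rect}. Three gauges correspond to the three conclusions of Theorem \ref{consistency}.
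\begin{itemize}
\item The \emph{value gauge} is $D=(v-g)^+$. It gives $e_n=v-v_n$ almost surely.
\item The \emph{solution gauge} is $D(x)=\dist(x,\argmin f)$ on $\{g\le v\}$, and $0$ elsewhere. Here $e_n$ is the largest distance to $\argmin f$ from a point of $E_n(\xi)\cap\{g\le v\}$. This set almost surely contains all minimizers of \eqref{En}.
\item The \emph{epigraphical gauge} at height $\beta$ is $D(x)=\dist((x,g(x)),\epi f)$ on $\{g\le\beta\}$, and $0$ elsewhere. Its superlevel sets are closed because $\dist((x,t),\epi f)$ is continuous and nonincreasing in $t$. Here $e_n$ is the excess over $\epi f$ of the epigraph of the sub-problem, truncated at height $\beta$.
\end{itemize}

\begin{definition}
A \emph{scheme of size} $n$ is a random $n$-tuple whose entries all have law $\PP$, with arbitrary dependence. A nonincreasing positive sequence $(\epsilon_n)$ is \emph{attainable} if, for every $n$, some scheme of size $n$ has error below $\epsilon_n$ with probability at least $1/2$.
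\end{definition}

Independent, antithetic and Latin hypercube samples are schemes, and so are the orbits of all measure preserving transformations. If an orbit satisfies $e_n<\epsilon_n$ eventually almost surely, then the condition in the definition holds for all large $n$. The next theorem is a converse, with the sharp loss.

\begin{theorem}\label{main}
Let $S$ be an ergodic automorphism, and let $\psi:\N\to\N$ be nondecreasing. For every problem as above, every gauge $D$ and every attainable sequence $(\epsilon_n)$, the following hold.
\begin{enumerate}[label=\alph*)]
\item If $\sum_n1/\psi(n)<\infty$, there are a copy $T$ of $S$ and an integer $n_0$, depending only on $\psi$ in the case of $n_0$, such that almost surely
\[
e_{\psi(n)}(\xi)<\epsilon_n\qquad\text{for all }n\ge n_0 .
\]
\item If the sets $\{D\ge\epsilon\}$ have Helly number at most $h$, there is a copy $T$ of $S$ such that almost surely
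\[
e_{cn}(\xi)<\epsilon_n\qquad\text{for all }n\ge1,\quad\text{where }c=128(\lceil\log_2h\rceil+4).
\]
\end{enumerate}
Both statements are sharp, already for the value gauge.
\begin{enumerate}[label=\alph*),start=3]
\item If $\sum_n1/\psi(n)=\infty$, there is a problem on $X=[-1,0]$ for which $(4/n)$ is attainable, while for every measure preserving $T$ we almost surely have $e_{\psi(n)}(\xi)\ge4/n$ for infinitely many $n$.
\item For $d=16^J$, $J\in\N$, there are a convex problem on $X=[0,1]^d$ and an attainable sequence $(\epsilon_n)$ with the following property. For every ergodic measure preserving $T$ and every positive integer $c<\frac18\log_2d-1$, we almost surely have $e_{cn}(\xi)\ge\epsilon_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts c) and d) are proved in Section \ref{examples}. For $j\ge0$ put $K_j=\{D\ge\epsilon_{2^j}\}$, and fix a scheme of size $2^j$ that excludes $K_j$ with probability at least $1/2$. Call this event \emph{success}. By Lemma \ref{rect}, we may apply Proposition \ref{schedule} with $\mathcal C_j$ equal to the set of $w_j$-tuples that exclude $K_j$.

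a) Let $w_j=2^j$, and let $\gamma_j$ be the law of the $j$th scheme conditioned on success. Then $\nu_j\le2^{j+1}\PP$. Put $t_j=\psi(2^{j-1})/16$ for $j\ge1$. By Cauchy's condensation test, there is $j_0\ge1$ with $\sum_{j\ge j_0}2^{j+1}/t_j\le1$. Apply Proposition \ref{schedule} to the indices $j\ge j_0$. If $2^{j-1}<n\le2^j$ with $j\ge j_0$, then $\psi(n)\ge16t_j$. Hence $e_{\psi(n)}<\epsilon_{2^j}\le\epsilon_n$.

b) Put $w_j=\min(h,2^j)$. On success, select the lexicographically first set of $w_j$ indices whose scenarios exclude $K_j$. On failure, select nothing. Let $\mu_j(A)$ be the expected number of selected scenarios in $A$. Then $\mu_j\le2^j\PP$ and $\mu_j(\Xi)\le h$. So $u_j:=2^{-j}\,d\mu_j/d\PP$ satisfies
\[
0\le u_j\le1,\qquad\int u_j\,d\PP\le h2^{-j}.
\]
We make each scale give up the region that is heavily used by much finer scales. Put
\[
b=\lceil\log_2h\rceil+3,\qquad Z_j=\Big\{\sum_{i\ge j+b}u_i>1\Big\}.
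\]
Markov's inequality gives $\PP(Z_j)\le h2^{1-j-b}\le2^{-j-2}$, so $\mu_j(Z_j)\le1/4$. Therefore, with probability at least $1/4$, the $j$th scheme succeeds and no selected scenario lies in $Z_j$. Let $\gamma_j$ be the law of the selected tuple conditioned on this event. Then
\[
\nu_j\le2^{j+2}u_j\one_{\Xi\setminus Z_j}\,\PP .
\]
Given $\xi$, let $j^*$ be the least index with $\xi\notin Z_{j^*}$. (If there is none, the left side below is zero.) Then
\[
\sum_ju_j(\xi)\one_{\Xi\setminus Z_j}(\xi)\le\sum_{j^*\le j<j^*+b}u_j(\xi)+\sum_{j\ge j^*+b}u_j(\xi)\le b+1 .
\]
Thus \eqref{load} holds with $t_j=(b+1)2^{j+2}$. Let $T$ be given by Proposition \ref{schedule}. For $n\ge1$ choose $j$ with $n\le2^j<2n$. Then $cn=128(b+1)n\ge16t_j$, and so $e_{cn}<\epsilon_{2^j}\le\epsilon_n$.
\end{proof}

\begin{corollary}
Let $X\subseteq\R^d$ be closed and convex, with the maximum norm, and let $g$ and the sets $M(\xi)$ be convex. Then Theorem \ref{main} b) holds for the value gauge with $c=O(\log 2d)$. If \eqref{R} has a unique minimizer, the same is true for the solution gauge.
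\end{corollary}

\begin{proof}
For the value gauge, $\{D\ge\epsilon\}$ is convex, so we may take $h=d+1$. For the solution gauge it is a union of $2d$ compact convex sets, so we may take $h=2d(d+1)$.
\end{proof}

\begin{remark}
Parts a) and b) also hold for regularized constraints with $M\subseteq M_{n+1}\subseteq M_n$, such as those of Corollary \ref{regular} a). One defines the error of an $n$-tuple through $M_n$, and in b) one assumes the Helly bound for every $M_n$. The proofs are unchanged, since $t_j\ge2^j$ and a tuple that excludes $K_j$ for $M_{2^j}$ does so for all later $M_n$. Replacing $g$ by $g_n$ changes the optimal value by at most $\sup|g_n-g|$.
\end{remark}

At the other extreme, no rate is valid for all ergodic transformations. This is the analogue of Krengel's theorem \cite{Krengel} on ergodic averages.

\begin{proposition}\label{slow}
Suppose that $\inf\{V(x):D(x)>0\}=0$, and let $a_n\to0$. Every ergodic automorphism $S$ has a copy for which, almost surely, $e_n(\xi)\ge a_n$ for all large $n$.
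\end{proposition}

\begin{proof}
For $l\ge1$ choose $x_l$ with $D(x_l)>0$ such that $A_l=\{\xi:x_l\notin M(\xi)\}$ has measure at most $4^{-l}$. Choose increasing integers $n_l$ with $a_n\le D(x_{l+1})$ for $n\ge n_l$. Let $R_l$ be a tower for $S$ of height $n_l$ and measure $2\cdot4^{-l}$. An $S$-orbit visits $R_l$ within $n_l$ steps with probability at most $2\PP(R_l)$.

The sets $R_l'=R_l\setminus\bigcup_{i>l}R_i$ are disjoint and have measure at least $4^{-l}$. The sets $A_l'=A_l\setminus\bigcup_{i>l}A_i$ are also disjoint. By (F1), there is an automorphism $\Phi$ with $A_l'\subseteq\Phi(R'_l)$ for all $l$. Put $T=\Phi S\Phi^{-1}$. Almost every point lies in finitely many $A_i$, so $A_l\subseteq\bigcup_{i\ge l}A_i'$ modulo a null set. Hence
\[
\PP(x_l\notin E_{n_l})\le\sum_{i\ge l}4^{1-i},
\]
which is summable in $l$. So, almost surely, $e_n\ge D(x_l)\ge a_n$ for all large $l$ and all $n_{l-1}\le n\le n_l$.
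\end{proof}

\begin{remark}\label{dependence}
Running $\Phi S\Phi^{-1}$ on $M$ amounts to running $S$ on $M\circ\Phi$, and $M\circ\Phi$ has the same attainable sequences as $M$. By Proposition \ref{slow}, no fixed ergodic automorphism satisfies Theorem \ref{main} a) for all problems.
\end{remark}

\section{Applications}\label{apps}

We first compare the ergodic approach with independent sampling. We then treat infinite programs, where a metric on the scenarios replaces knowledge of the problem.

\subsection{Comparison with the Scenario Approach}

Let $\vcc(\alpha)=\min\{g(x):V(x)\le\alpha\}$ be the value of the chance constrained problem. The minimum is attained because $V$ is lsc. For convex programs, the bound of \cite{CG} gives $v_n\ge\vcc(\alpha)$ with probability $1-\beta$ after $O((d+\log(1/\beta))/\alpha)$ independent draws. Up to an arbitrarily small slack, an ergodic transformation achieves this bound on the value with $\beta=0$, for all $\alpha$ at once. Independent draws do not. Part c) below adapts the classical argument for minima of uniform variables; see \cite{RS}.

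\begin{theorem}\label{scenario}
\begin{enumerate}[label=\alph*)]
\item Suppose that the sublevel sets of $g$ have Helly number at most $h$. Let $(\eta_n)$ be any nonincreasing positive sequence. Every ergodic automorphism has a copy for which, almost surely,
\[
v_{256hn}>\vcc(1/n)-\eta_n\qquad\text{for all }n\ge1 .
\]
\item For every scheme of size $n$, we have $v_n\le\vcc(\alpha)$ with probability at least $1-n\alpha$.
\item For independent scenarios, almost surely $v_n\le\vcc\big(\frac{\log\log n}{2n}\big)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Put $K_j=\{g\le\vcc(2^{-j})-\eta_{2^j}\}$ for $j\ge0$, so that $V>2^{-j}$ on $K_j$. A \emph{$j$-box} is a rectangle of $h$-tuples excluding $K_j$ whose $h$ sides are disjoint and have equal positive measure.

If $\PP(Z)<2^{-j}$, there are $j$-boxes with arbitrarily small sides that avoid $Z$. To see this, let $Z'$ be the union of $Z$ and those sets $A(U)\setminus Z$, $U\in\mathcal U$, that are null. Each $x\in K_j$ is violated by a scenario outside $Z'$. Compactness and the Helly bound give an $h$-tuple of scenarios outside $Z'$ that excludes $K_j$, with repetitions allowed. It lies in a rectangle $\prod_iA(U_i)$ from Lemma \ref{rect}. By the choice of $Z'$, each $A(U_i)\setminus Z$ has positive measure. These $h$ sets contain disjoint subsets of any sufficiently small common measure.

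Now let $\PP(Z)\le2^{-j-1}$. Take a maximal family of $j$-boxes whose sides are pairwise disjoint, avoid $Z$, and have total measure at most $2^{-j-1}$. By the previous paragraph, the union $W_j$ of the sides has measure exactly $2^{-j-1}$. Pick a box with probability proportional to the measure of its sides, and pick one point in each side according to normalized $\PP$. This random tuple excludes $K_j$ and has intensity $h2^{j+1}\one_{W_j}\PP$.

Choose $b\in\N$ with $2^b\ge4h$, and split the indices into groups of $b$ consecutive integers. Within each group, construct the sets $W_j$ in decreasing order of $j$. At each step take for $Z$ the union of the sets already constructed in that group, which has measure less than $2^{-j-1}$. Then the sets in one group are disjoint.

The set $Z_j=\bigcup_{i\ge j+b}W_i$ has measure at most $2^{-j-b}$. So the $j$th tuple meets it with probability at most $2h2^{-b}\le1/2$. Let $\gamma_j$ be the law of the tuple conditioned on avoiding $Z_j$. Then $\nu_j\le h2^{j+2}\one_{W_j\setminus Z_j}\PP$. The indices $j$ for which a given point lies in $W_j\setminus Z_j$ differ by less than $b$. They belong to at most two groups, so there are at most two of them. Thus \eqref{load} holds with $t_j=h2^{j+3}$, and Proposition \ref{schedule} applies. For $n\le2^j<2n$ we have $256hn\ge16t_j$. Hence $K_j$ is excluded, and $v_{256hn}>\vcc(2^{-j})-\eta_{2^j}\ge\vcc(1/n)-\eta_n$.

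b) A minimizer for $\vcc(\alpha)$ violates one of the $n$ constraints with probability at most $n\alpha$.

c) For $l\ge3$ put $n_l=(l!)^2$ and $\alpha_l=(\log\log n_l)/(2n_l)$, so that $n_l\alpha_l\sim\frac12\log l$. Let $x_l$ be a minimizer for $\vcc(\alpha_l)$. It violates one of the first $n_{l-1}$ constraints with probability at most $n_{l-1}\alpha_l=O(l^{-2}\log l)$. So this happens for only finitely many $l$. It satisfies all the constraints with indices in $(n_{l-1},n_l]$ with probability at least $(1-\alpha_l)^{n_l}=l^{-1/2+o(1)}$. These events are independent, so infinitely many of them occur.
\end{proof}

For example, consider a convex problem in $\R^d$ for which $v-\vcc(\alpha)$ has order $\alpha^\kappa$, $\kappa>0$. Part a) gives $v-v_n=O(n^{-\kappa})$, with a constant that does not depend on the starting point. By b), no scheme has a better order. By c), the error of the scenario approach is infinitely often at least of order $(\log\log n/n)^\kappa$. Without convexity the difference can be arbitrarily large (Remark \ref{birthday}).

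\subsection{Application to Infinite Programming Problems}

Let $(\Xi,\rho)$ be a complete separable metric space of diameter at most $1$, with open balls $B(s,r)$. Let $\PP$ be the completion of an atomless Borel probability measure with full support. Consider
\begin{equation}\label{I}\tag{$\mathcal I$}
\min g(x)\quad\text{s.t.}\quad\varphi(s,x)\le0\ \text{ for all }s\in\Xi,
\end{equation}
where $\varphi$ is real-valued, lsc in $x$ and $L$-Lipschitz in $s$. This is \eqref{R} with $M(s)=\{x:\varphi(s,x)\le0\}$. Define the $1$-Lipschitz functions
\[
r_n(s):=\inf\{r>0:\PP(B(s,r))\ge1/n\}.
\]

On a cube, well spread points are obtained by sending the van der Corput sequence through a space-filling curve \cite{HO}; see \cite{RR} for related questions about orbits on an interval. We use the same idea with a variant of Christ's dyadic cubes \cite{Christ}, whose centers are chosen in order of mass. No doubling or density condition on $\PP$ is needed. A guarantee of this pointwise kind for a single finite set of centers appears in \cite{JKL}.

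\begin{theorem}\label{metric}
There is an ergodic automorphism $T$, depending only on $\rho$ and $\PP$, such that almost surely
\[
\min_{1\le k\le8n}\rho(T^k\xi,s)\le20\,r_n(s)\qquad\text{for all }s\in\Xi\text{ and }n\ge1 .
\]
\end{theorem}

\begin{proof}
For $k\ge0$ we build a set $C_k$ of centers with mutual distances greater than $3\cdot4^{-k}$. For $i=1,2,\dots$ in turn, enlarge the current set maximally by points $s$ with $2^{-i}<\PP(B(s,4^{-k}))\le2^{1-i}$. The set $C_k$ is countable, and every $s\in\Xi$ has a center $c\in C_k$ with
\begin{equation}\label{center}
\rho(s,c)\le3\cdot4^{-k},\qquad\PP(B(c,4^{-k}))\ge\tfrac12\PP(B(s,4^{-k})).
\end{equation}
Call $B(c,4^{-k})$, $c\in C_k$, a ball of level $k$. A \emph{$k$-cluster} is the union of the balls in one connected component of the intersection graph of all balls of level at least $k$.

We claim that every $k$-cluster has diameter at most $4^{1-k}$, and that the $k$-cluster containing $c\in C_k$ lies within distance $2\cdot4^{-k}$ of $c$. Any two points of a cluster are joined by a finite chain of balls. So we may discard all levels beyond some finite one and use downward induction on $k$. Points in distinct balls of level $k$ are more than $4^{-k}$ apart, so no $(k+1)$-cluster meets two such balls. Hence a $k$-cluster is either a $(k+1)$-cluster, or one ball of level $k$ together with the $(k+1)$-clusters that meet it. The claim follows.

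Every $(k+1)$-cluster lies in a $k$-cluster. We can therefore complete the $k$-clusters to countable Borel partitions $\mathcal P_k$, each refining the previous one, with cells of diameter at most $4^{1-k}$. The largest mass of a cell tends to zero, since otherwise a decreasing chain of cells would shrink to an atom. Assign to the cells $Q$ correspondingly nested intervals $I_Q\subseteq[0,1)$ of length $\PP(Q)$. The cells and the intervals generate the two Borel $\sigma$-algebras, so this defines an isomorphism of measure algebras. Such an isomorphism is induced by a point isomorphism $\Phi:[0,1)\to\Xi$ modulo null sets \cite[Chapter 2]{Walters}.

Let $S$ be the dyadic odometer on $[0,1)$. It is ergodic, and it permutes the dyadic intervals of each length cyclically. Put $T=\Phi S\Phi^{-1}$. Each $I_Q$ of positive length contains a dyadic interval of length at least $\PP(Q)/4$. So, almost surely, any $m\ge4/\PP(Q)$ consecutive points of the orbit meet $Q$, for all these countably many cells.

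Finally, let $r>r_n(s)$. We show that one of the first $8n$ points is within $20r$ of $s$. This is trivial if $r\ge1$. Otherwise choose $k\ge0$ with $r\le4^{-k}<4r$, and take $c$ from \eqref{center}. The $k$-cluster of $c$ has mass at least $1/(2n)$, and it lies within distance $5\cdot4^{-k}<20r$ of $s$.
\end{proof}

\begin{corollary}
For the transformation of Theorem \ref{metric} and almost every $\xi$, the following hold for all problems \eqref{I} and all $n$.
\begin{enumerate}[label=\alph*)]
\item Every $x\in E_{8n}(\xi)$ satisfies $\varphi(s,x)\le20Lr_n(s)$ for all $s\in\Xi$.
\item Let $\lambda$ be a Lagrange multiplier, that is, a finite nonnegative Borel measure with $g(x)+\int\varphi(s,x)\,d\lambda(s)\ge v$ for all $x$. Then $v-v_{8n}\le20L\int r_n\,d\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a), compare $s$ with the nearest point of the orbit. For b), integrate a) against $\lambda$.
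\end{proof}

Apart from the constants $8$ and $20$, these bounds are optimal at every $s_0\in\Xi$. Take $X=[-1,0]$, $g(x)=x$ and $\varphi(s,x)=-x-\rho(s,s_0)$, with $\lambda$ the unit mass at $s_0$. The gap in value is the distance from $s_0$ to the sample. Since $\PP(B(s_0,r_n(s_0)))\le1/n$, every scheme of size at most $n/2$ leaves a gap of at least $r_n(s_0)$ with probability at least $1/2$.

\section{Examples}\label{examples}

This section proves parts c) and d) of Theorem \ref{main}. In both examples we use the value gauge, and certificates for different accuracies can share very few scenarios.

\subsection{A Nonconvex Problem on an Interval}

For $j\ge1$ let $G_j$ be a finite group, $H_j$ a subgroup, and $\pi_j:\Xi\to G_j$ a uniformly distributed measurable map. A set of scenarios \emph{covers} $H_j$ if its image under $\pi_j$ contains a left coset of $H_j$. For the sets $Y\subseteq G_j$ that contain no such coset, choose distinct points $x_{j,Y}\in(-2^{1-j},-2^{-j}]$. Define
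\[
X=[-1,0],\qquad g(x)=x,\qquad M(\xi)=\{0\}\cup\{x_{j,Y}:\ j\ge1,\ \pi_j(\xi)\in Y\}.
\]
Then $M$ is measurable with closed values, $M_{as}=\{0\}$ and $v=0$. A tuple has error below $2^{-j}$ if and only if it covers $H_1,\dots,H_j$.

There is a scheme of size $|H_i|$ that always covers $H_i$. Pick $y$ uniformly in $G_i$, and for each $z\in H_i$ draw a scenario from $\PP(\,\cdot\mid\pi_i=yz)$. By concatenation, a scheme of any size $n\ge\sum_{i\le j}|H_i|$ can have error below $2^{-j}$ with certainty.

\begin{proof}[Proof of Theorem \ref{main} c)]
We shall take $|H_j|=2^j$. Then the error can be made smaller than $2^{-j}<4/n$ when $2^{j+1}\le n<2^{j+2}$, and it is always below $1$. So $(4/n)$ is attainable.

Put $n_j=\psi(2^{j+2})$. By Cauchy's condensation test, $\sum_j(2^j-1)/n_j=\infty$. Split $\N$ into finite intervals $I_1,I_2,\dots$ with
\begin{equation}\label{diverge}
\sum_{j\in I_l}\frac{2^j-1}{n_j}\ge l .
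\end{equation}
Fix $l$ and put $N=\prod_{j\in I_l}n_j$. The free product of the cyclic groups of orders $2^j$, $j\in I_l$, is residually finite \cite{Gruenberg}. So it has a finite quotient $G$ in which no nonempty reduced word of length at most $N$ is trivial. (A reduced word is a product of nontrivial elements of the factors, in which neighbors come from different factors.) For all $j\in I_l$, take $G_j=G$ and the same map $\pi_j=\pi$, and let $H_j$ be the image of the $j$th factor.

Let $T$ preserve $\PP$, and let $p_j$ be the probability that $T\xi,\dots,T^{n_j}\xi$ cover $H_j$. For each $j\in I_l$, cut $\{1,\dots,N\}$ into $N/n_j$ intervals of length $n_j$. In each interval on which the orbit covers $H_j$, choose a set of $2^j$ times that $k\mapsto\pi(T^k\xi)$ maps bijectively onto a coset. Call it a set of type $j$. Sets of the same type are disjoint.

The bipartite incidence graph between the chosen sets and the times is a forest. Indeed, a cycle would give distinct times $k_1,\dots,k_m$ and distinct sets $C_1,\dots,C_m$, with $2\le m\le N$ and $k_i,k_{i+1}\in C_i$ (indices modulo $m$). Neighboring sets intersect, so they have different types. Put $y_i=\pi(T^{k_i}\xi)$. Then $y_i^{-1}y_{i+1}$ is a nontrivial element of $H_j$, where $j$ is the type of $C_i$. These $m$ elements form a reduced word, and their product is $1$. This contradicts the choice of $G$.

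A forest has no more edges than vertices, so the chosen sets satisfy $\sum_C(|C|-1)\le N$. The expected number of sets of type $j$ is $p_jN/n_j$. Therefore
\[
\sum_{j\in I_l}p_j\,\frac{2^j-1}{n_j}\le1 .
\]
By \eqref{diverge}, $p_j\le1/l$ for some $j\in I_l$, and so $\liminf_jp_j=0$. For $n=2^{j+2}$, the event $e_{\psi(n)}<4/n$ has probability at most $p_j$. By Fatou's lemma, the probability that it holds for all large $n$ is zero.
\end{proof}

\begin{remark}\label{birthday}
The same construction separates the ergodic and scenario approaches. Let $a_n\to0$, and choose increasing integers $m_j$ with $a_n\le2^{-j-1}$ for $n\ge m_j$. Take $|H_j|=2$ and $|G_j|\ge2^jm_j^2$. Then $(2^{-\lfloor n/2\rfloor})$ is attainable. Theorem \ref{main} a), with $\psi(n)=n^2$, gives an ergodic transformation with error $O(2^{-\sqrt n/2})$. On the other hand, $m_j$ independent scenarios cover $H_j$ with probability at most $m_j^2/|G_j|\le2^{-j}$. So the scenario approach almost surely has error at least $2^{-j}\ge a_n$ for all large $j$ and all $m_{j-1}\le n\le m_j$.
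\end{remark}

\subsection{A Convex Piecewise Linear Problem}

Let $q=4^J$ and $G=\mathbb F_q^2$, so that $|G|=d$. Take $J$ distinct lines through the origin, and let $H_j$ be an additive subgroup of order $2^{J+j}$ of the $j$th line. Cosets of different subgroups $H_j$ share at most one point. Put $\theta=1/(4q)$ and $a=\theta^{J+1}$. On $X=[0,1]^G$ define $g=-\Gamma$, where
\[
\Gamma(x)=\sum_{j=1}^J\theta^j\min_{C\in G/H_j}\ \sum_{y\in C}x_y .
\]
The function $\Gamma$ is concave, nondecreasing, positively homogeneous, and smaller than $1$.

Give each scenario a level $\ell(\xi)\in\{0,1,\dots\}$ and an independent uniform label $\pi(\xi)\in G$. Level $l\ge1$ has probability $p_l=2^{-l^2}$, and level $0$ has the remaining mass. Put
\[
M(\xi)=\big\{x\in X:\ x_y\le a^{\ell(\xi)}\text{ for all }y,\quad x_{\pi(\xi)}\le a^{\ell(\xi)+1}\big\}.
\]
Then $M_{as}=\{0\}$, $v=0$, and the value gauge is $\Gamma$.

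\begin{proof}[Proof of Theorem \ref{main} d)]
Given a tuple and a level $l\ge1$, let $Y$ be the set of labels of its scenarios of level $l$. Let $z\in X$ equal $a$ on $Y$ and $1$ elsewhere. We use two observations, for $1\le j\le J$.
\begin{enumerate}[label=(\roman*)]
\item If $Y$ contains cosets of $H_1,\dots,H_j$, the error is below $a^l\theta^j$. Indeed, every feasible point is at most $a^lz$, and
\[
\Gamma(z)\le qa+q\sum_{i>j}\theta^i\le\theta^j/4+\theta^j/3 .
\]
\item If no scenario has level above $l$ and $Y$ contains no coset of $H_j$, the error is at least $a^l\theta^j$. Indeed, $a^lz$ is feasible and $\Gamma(z)\ge\theta^j$.
\end{enumerate}
For $l\ge1$ and $1\le j\le J$ put
\[
n_{l,j}=2^{J+j+1}/p_l,\qquad\epsilon_n=\min\big(\{1\}\cup\{a^l\theta^j:n_{l,j}\le n\}\big).
\]
This sequence is attainable. Since schemes can be padded with independent draws, it suffices to reach an error below $a^l\theta^j$ with $n=n_{l,j}$ scenarios. Let $\PP_l=\PP(\,\cdot\mid\ell=l)$. As in the previous subsection, draw $m=\sum_{i\le j}2^{J+i}<np_l$ scenarios, each of law $\PP_l$, whose labels contain cosets of $H_1,\dots,H_j$. Add $n-m$ scenarios of law $(n\PP-m\PP_l)/(n-m)$, which is a probability measure, and permute all $n$ uniformly at random. The result is a scheme, and (i) applies.

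Now let $T$ be ergodic and measure preserving. Suppose that, with positive probability, $e_{cn}<\epsilon_n$ for all large $n$. Almost every orbit enters this event, and $e_{cn+k}(\xi)\le e_{cn}(T^k\xi)$. So, with $b=c+1$, we almost surely have $e_{bn}<\epsilon_n$ for all large $n$.

Put $N=bn_{l,J}=2bq/p_l$. For each $j$, cut $\{1,\dots,N\}$ into $2^{J-j}$ intervals of length $bn_{l,j}$. There are fewer than $2^J$ intervals in all. By stationarity, with probability tending to $1$ as $l\to\infty$, the orbit has error below $a^l\theta^j$ on every interval of type $j$, for every $j$. Also, a level above $l$ occurs in the first $N$ steps with probability at most $2Np_{l+1}$, which tends to $0$.

So, with probability tending to $1$, (ii) provides in each interval of type $j$ a set of $2^{J+j}$ times of level $l$ whose labels form a coset of $H_j$. The sizes of these sets add up to $\sum_j2^{J-j}2^{J+j}=Jq$, and any two of them share at most one time. Their union therefore has at least $Jq-\binom{2^J}{2}\ge(J-\frac12)q$ elements. The expected number of times of level $l$ is $Np_l=2bq$. Letting $l\to\infty$ gives $2b\ge J-\frac12$, and hence $2b\ge J$. Thus $c\ge J/2-1=\frac18\log_2d-1$.
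\end{proof}

\section{Conclusion and Perspectives}\label{conclusion}

The ergodic approach remains consistent when its constraints are regularized. Its best rate is that of the best coupling of $n$ scenarios, up to a loss in the number of steps. For general problems the admissible losses are described by the condition $\sum_n1/\psi(n)<\infty$, and for convex problems the loss is a factor of order $\log d$. Every isomorphism class of ergodic automorphisms reaches these rates.

Two questions remain. First, our errors decrease when scenarios are added, whereas the violation probability of the computed minimizer need not. We do not know whether an ergodic transformation can keep that probability at $O(d/n)$ for all $n$ in a general convex problem. Second, Theorem \ref{metric} is optimal in the worst case over Lipschitz problems. It would be useful to find a transformation that does not depend on the problem and that matches the best coupling, up to a constant, on each convex semi-algebraic problem.

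\end{document}
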